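# A Sharp Threshold for the Generic Identifiability of Random Granger Causal Networks from MEG

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Localized Granger Causality (NLGC) and related methods fit a sparse vector autoregression on $M$ cortical sources directly to $N<M$ magnetoencephalography (MEG) sensors. They presuppose that the sensors determine the network. Here we find the link density at which this stops being true for random networks. We consider Gaussian autoregressions of fixed order $K$ with independent innovations, a known lead field, recordings of unlimited length, and links present independently with probability $p$. The lead field may come from any real-analytic forward model of rank at least $M$, with almost any placement of sources and sensors. As $N\to\infty$ with $M\ge 2.2N$, the threshold is

$$p_*=\frac{2N}{M}-\Big(1-\frac1{2K}\Big)\frac{N^2}{M^2}.$$

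For $p\le(1-\varepsilon)p_*$, with high probability and for almost all coefficient values, the true network is the unique sparsest explanation of the sensor process and can be estimated consistently. For $p\ge(1+\varepsilon)p_*$, all but a vanishing fraction of the link coefficients are unidentifiable, even if the graph is known. Recovery of the graph also fails above $p_*$, in a sense averaged over $p$. When $M\gg N$, each sensor therefore resolves two incoming links per source, about $2MN$ links in all. By contrast, two-stage methods that use only the sensor covariances at lags $0,\dots,K$ can determine the coefficients of at most $(1+\frac1{2K})N^2$ links.

**Keywords:** MEG, Granger causality, identifiability, state-space models, sharp thresholds

## 1. Introduction

Directed connectivity analysis from MEG asks for up to $M(M-1)$ interactions among sources that are seen only through $N<M$ linear mixtures. The usual two-stage approach estimates the sources and then fits a vector autoregressive (VAR) model to the estimates. Direct approaches treat the sources as latent states and fit the VAR model to the sensor data (Cheung et al., 2010; Yang et al., 2016). The NLGC method of Soleimani et al. (2022) combines a direct fit with a sparsity penalty and a deviance test for each Granger causal (GC) link. In their simulations it reports far fewer spurious links than two-stage methods.

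This raises the question of how large a network the sensors can determine. The theory of NLGC does not answer it, because it assumes a consistent estimator and inverts the Fisher information of the model containing all links. We show that this matrix is singular whenever $M\ge N+2$. Sparsity is thus needed for identification itself, and the question is how much.

Earlier identifiability results treat other observation schemes. Geiger et al. (2015) and Salehkaleybar et al. (2018) recover parts of a VAR model when some coordinates are observed directly. Hayden et al. (2016) reconstruct a network among measured variables from its spectrum. Hendrickx et al. (2019) assume a known topology and known excitation, and Hansson (2026) shows that in such networks generic local identifiability need not be global. Gill and Li (2026) characterize deterministic networks whose outputs agree for every initial state, and observe an abrupt transition in simulated random networks. For underdetermined mixtures, covariance methods recover up to order $N^2$ uncorrelated sources or sparse matrix entries (Pal and Vaidyanathan, 2015; Dasarathy et al., 2015). We know of no published sharp threshold for a latent stochastic network of unknown topology.

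In this paper we prove such a threshold for random networks with generic coefficients, when $N\to\infty$ and $M\ge2.2N$. The lead field is known and need not have independent entries. It may be generated by an analytic physical forward model at generic source and sensor positions.

The proof borrows ideas from two other fields. Kudekar et al. (2017) combined symmetry with a sharp threshold theorem to show that Reed–Muller codes achieve capacity on erasure channels. In rigidity theory, Lew et al. (2023) and Peled and Peleg (2024) study the linear closure of a random graph, and Peled (2026) uses the fact that every dependency must involve many edges. In those problems each coordinate or edge carries one unknown. Here a pair of sources carries $2K$ unknowns, and some combinations of them could become unidentifiable well before the others. Most of our work goes into excluding this.

## 2. Results

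### 2.1. Overview of the Threshold

We use the generative model of NLGC,

$$\mathbf y_t=\mathbf C\mathbf x_t+\mathbf n_t,\qquad \mathbf x_t=\sum_{k=1}^K\mathbf A_k\mathbf x_{t-k}+\mathbf w_t. \tag{1}$$

The noises are independent, white and Gaussian. The $N\times M$ lead field $\mathbf C$ and the covariance $\mathbf R$ of $\mathbf n_t$ are known. The matrices $\mathbf A_k$ and the diagonal covariance $\mathbf Q$ of $\mathbf w_t$ are unknown. For $i\ne j$, the link $(j\mapsto i)$ is present if $[\mathbf A_k]_{ij}\neq0$ for some $k$. Put

$$\delta=\frac NM,\qquad p_*=2\delta-\Big(1-\frac1{2K}\Big)\delta^2,\qquad D=K(2MN-N^2)+\frac{N(N+1)}2. \tag{2}$$

The law of the sensor process has at most $D=Kp_*M^2+N/2$ degrees of freedom (Proposition 1). Each link has $K$ coefficients, so $p_*$ is the largest density that counting permits.

Our main result, Theorem 1, is that random networks attain this bound under the assumptions of Section 4.1. Asymptotically, nothing is lost by not knowing the graph or by using a physical lead field. The transition is also abrupt. Just below $p_*$ every coefficient is identifiable, and just above it almost no link coefficient is.

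### 2.2. Direct Versus Two-Stage Inference

Suppose the sources are estimated by a spatial filter that depends on the data at most through the sensor covariance, and a VAR($K$) model is then fitted by least squares. Apart from end effects, the result depends only on the sensor covariances at lags $0,\dots,K$. These cannot determine the coefficients of more than $(1+\frac1{2K})N^2$ links (Corollary 1). The direct limit $p_*M^2$ is larger by a factor of at least $M/N$. The additional information lies in the longer lags.

The table evaluates these formulas for $N=155$ and $K=2$. It uses the reduced and full source spaces of Soleimani et al. (2022), counting each lead-field column as a source. The last two columns are asymptotic predictions, and the others are exact.

| $M$ | Parameters with all links | $D$ | Two-stage bound on links | $p_*$ | $p_*M^2$ |
|---|---|---|---|---|---|
| 336 | 226,128 | 172,360 | 30,031 | 0.76 | $8.6\times10^4$ |
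| 5124 | 52,515,876 | 3,140,920 | 30,031 | 0.060 | $1.6\times10^6$ |

## 3. Discussion and Concluding Remarks

The theorem supports the premise of NLGC, that a network can be identified even though its source time courses cannot. It also indicates which tests are meaningful. The model with all links lacks the nonsingular information on which the usual chi-square argument rests. Below the threshold, the graph can be selected consistently, and the model formed by that graph and any one further link has nonsingular information. This is the rank condition needed by classical likelihood theory.

The result has several limitations. It concerns $T\to\infty$ and does not bound the recording length, which may be very large for an ill-conditioned lead field. Our estimator searches over graphs, and we prove nothing about the $\ell_1$ penalty or the EM algorithm. The model and lead field are taken as exact, and links join single sources rather than patches. Statements for almost every placement do not certify a particular mesh. Finally, the converse for graph recovery is averaged over $p$, and we do not determine the threshold when condition (3) below fails.

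## 4. Theory and Methods

### 4.1. Main Problem Formulation

Let $\Theta$ be the set of stable parameters $\theta=(\mathbf A_1,\dots,\mathbf A_K,\mathbf Q)$ with $\mathbf Q\succ0$ diagonal. The process is stationary. For a directed graph $G$ with $|G|$ links and no loops, let $\Theta_G$ consist of the parameters whose links lie in $G$. The diagonal entries of the $\mathbf A_k$ are always free. Thus $\Theta_G$ is an open semialgebraic subset of a space of dimension $K|G|+(K+1)M$. We write $G\sim\mathbb G(M,p)$ if each link is present independently with probability $p$. "Almost every" (a.e.) refers to Lebesgue measure.

**Assumption 1.** We have $[\mathbf C]_{aj}=\kappa(s_a,r_j)$, where the sensor parameters $s_a$ and source parameters $r_j$ range over connected open subsets $\mathcal S$ and $\mathcal R$ of Euclidean spaces. The kernel $\kappa$ is real analytic and has rank at least $M$, meaning that $\det[\kappa(s_a,r_j)]_{a,j\le M}$ is not identically zero.

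We call the collection of all $s_a$ and $r_j$ a *placement*. For a.e. placement, every square submatrix of $\mathbf C$ is nonsingular.

The kernel $\langle s,r\rangle$ on $\mathbb R^M\times\mathbb R^M$ covers a.e. matrix $\mathbf C$. For a physical example, take radial magnetometers outside a spherical head and dipoles $r=(x,u)$ with position $x$ and moment $u$. Then $\kappa\propto (x\times u)\cdot s/(|s||s-x|^3)$ (Sarvas, 1987). If $x\times u\ne0$, the continuation of this function in $s$ is unbounded near $x$. Such dipoles at distinct positions therefore have independent fields, and the rank is infinite.

We also assume $0<\delta\le1/2$ and

$$(1-p_*)^2\le1-2\delta,\qquad\text{equivalently}\qquad \Big(1-\frac1{2K}\Big)\delta^2\le p_*(1-p_*). \tag{3}$$

Dividing the second form by $\delta$ shows that (3) persists when $\delta$ decreases. Since $1-p_*\le(1-\delta)^2$ and $(6/11)^4<1/11$, it holds for every $K$ when $M\ge2.2N$. It also holds in both rows of the table. Throughout, $\delta\le p_*\le\min(2\delta,7/8)$.

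Write $F^*(z)=F(1/z)^\top$ and $\mathbf A(z)=\mathbf I-\sum_k\mathbf A_kz^k$. The source and sensor spectra are

$$\mathbf S_x=\mathbf A^{-1}\mathbf Q(\mathbf A^*)^{-1},\qquad \mathbf S_y=\mathbf C\mathbf S_x\mathbf C^\top+\mathbf R .$$

By the Yule–Walker equations, the map $\theta\mapsto\mathbf S_x$ and its differential are injective.

Let $\mu(\theta)$ list the sensor autocovariances at lags $0,\dots,2KM$. It is rational in $\theta$. The autocovariances of $\mathbf C\mathbf x_t$ at nonnegative lags obey a monic recurrence of order $KM$, by the Cayley–Hamilton theorem for the companion matrix. A difference of two such sequences, or a derivative of one, obeys a monic recurrence of order $2KM$. Hence $\mu$ determines the law of the sensor process, and $\ker d\mu=\ker d\mathbf S_y$. This is also the kernel of the Fisher information per sample, whose quadratic form is

$$\frac1{4\pi}\int_{|z|=1}\big\|\mathbf S_y^{-1/2}\,d\mathbf S_y\,\mathbf S_y^{-1/2}\big\|_F^2\,|dz|.$$

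### 4.2. Limits on What the Sensors Determine

**Proposition 1.** *Let $\mathbf C$ have rank $N<M$. At every $\theta\in\Theta$, the Fisher information has rank at most $D$. It is singular if $M\ge N+2$.*

*Proof.* See Appendix A.1. ∎

**Corollary 1.** *Suppose that an estimator of $\theta$ converges to a measurable function of the sensor covariances at lags $0,\dots,K$. If $M>N$ and $|G|>(1+\frac1{2K})N^2$, then it is inconsistent at a.e. $\theta\in\Theta_G$.*

*Proof.* These covariances have $KN^2+N(N+1)/2<\dim\Theta_G$ distinct entries. Near a.e. point, their level sets foliate $\Theta_G$ by manifolds of positive dimension. The estimator is consistent at no more than one point of each level set. Apply Fubini's theorem. ∎

### 4.3. The Sharp Threshold

Let $\widehat\mu$ be the sample version of $\mu$ from $T$ observations. Define, with any semialgebraic rule for breaking ties,

$$\widehat\theta_T\in\operatorname{argmin}\big\{\text{number of links of }\theta':\ \theta'\in\Theta,\ \|\mu(\theta')-\widehat\mu\|<T^{-1/4}\big\}. \tag{4}$$

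If no parameter is feasible, choose any fixed value. A graph estimator $\widehat G_T$ *recovers* $G$ if $\mathbb P_\theta(\widehat G_T=G)\to1$ as $T\to\infty$ for a.e. $\theta\in\Theta_G$.

**Theorem 1.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. Let $N\to\infty$, with $M$ satisfying (3) and a kernel satisfying Assumption 1 for each $N$. For a.e. placement, the following hold for $G\sim\mathbb G(M,p)$.*

*(a) If $p\le(1-\varepsilon)p_*$, then with probability $1-o(1)$ the graph $G$ is such that, for a.e. $\theta\in\Theta_G$:*

- *(i) no other parameter in $\Theta$ with at most $|G|$ links gives the same sensor law;*
- *(ii) as $T\to\infty$, $\widehat\theta_T\to\theta$ in probability, and its graph equals $G$ with probability tending to one;*
- *(iii) for every link $\ell$, the Fisher information of the model $\Theta_{G\cup\{\ell\}}$ is nonsingular at $\theta$.*

*(b) If $p\ge(1+\varepsilon)p_*$, then with probability $1-o(1)$, for a.e. $\theta\in\Theta_G$, all but a fraction $o(1)$ of the $K|G|$ link coefficients are nonconstant on $\{\theta'\in\Theta_G:\mu(\theta')=\mu(\theta)\}$.*

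*(c) Uniformly over graph estimators,*

$$\int_{p_*}^1\mathbb P_{G\sim\mathbb G(M,p)}\big(\widehat G_T\text{ recovers }G\big)\,dp=o(p_*).$$

*Proof.* See Appendices A–C. ∎

For comparison with (c), part (a) shows that estimator (4) makes the same integral over $[0,p_*]$ equal to $(1-o(1))p_*$. The competitors in (a)(i) may have any graph and need not be generic.

Appendix A linearizes the model at uncoupled sources. Appendix B shows that this linearization is injective on a random graph below $p_*$. Appendix C deduces global uniqueness and the two converses.

## References

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Cheung, B.L.P., Riedner, B.A., Tononi, G., Van Veen, B.D., 2010. Estimation of cortical connectivity from EEG using state-space models. IEEE Trans. Biomed. Eng. 57, 2122–2134.

Dasarathy, G., Shah, P., Bhaskar, B.N., Nowak, R.D., 2015. Sketching sparse matrices, covariances, and graphs via tensor products. IEEE Trans. Inf. Theory 61, 1373–1388.

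Friedgut, E., 1999. Sharp thresholds of graph properties, and the k-SAT problem. With an appendix by J. Bourgain. J. Amer. Math. Soc. 12, 1017–1054.

Geiger, P., Zhang, K., Gong, M., Janzing, D., Schölkopf, B., 2015. Causal inference by identification of vector autoregressive processes with hidden components. ICML.

Gill, J., Li, J.S., 2026. Output-equivalent linear dynamical systems and their implications for network identification. arXiv:2612.13989.

Hansson, A., 2026. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228.

Hayden, D., Yuan, Y., Gonçalves, J., 2016. Network identifiability from intrinsic noise. IEEE Trans. Autom. Control. See also arXiv:1310.0375.

Hendrickx, J.M., Gevers, M., Bazanella, A.S., 2019. Identifiability of dynamical networks with partial node measurements. IEEE Trans. Autom. Control 64, 2240–2253.

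Jordán, T., 2017. Extremal problems and results in combinatorial rigidity. Proc. 10th Japanese–Hungarian Symposium on Discrete Mathematics and Its Applications.

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H.D., Şaşoğlu, E., Urbanke, R., 2017. Reed–Muller codes achieve capacity on erasure channels. IEEE Trans. Inf. Theory 63, 4298–4316.

Lew, A., Nevo, E., Peled, Y., Raz, O.E., 2023. Sharp threshold for rigidity of random graphs. Bull. Lond. Math. Soc. 55, 490–501.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Pal, P., Vaidyanathan, P.P., 2015. Pushing the limits of sparse support recovery using correlation information. IEEE Trans. Signal Process. 63, 711–726.

Peled, Y., 2026. On the d-rigidity phase transition in random graphs. arXiv:2605.25711.

Peled, Y., Peleg, N., 2024. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127.

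Salehkaleybar, S., Etesami, J., Kiyavash, N., Zhang, K., 2018. Learning vector autoregressive models with latent processes. AAAI.

Sarvas, J., 1987. Basic mathematical and electromagnetic concepts of the biomagnetic inverse problem. Phys. Med. Biol. 32, 11–22.

Soleimani, B., Das, P., Karunathilake, I.M.D., Kuchinsky, S.E., Simon, J.Z., Babadi, B., 2022. NLGC: Network localized Granger causality with application to MEG directional functional connectivity analysis. NeuroImage 260, 119496.

Yang, Y., Aminoff, E.M., Tarr, M.J., Kass, R.E., 2016. A state-space model of cross-region dynamic connectivity in MEG/EEG. NeurIPS.

## Appendix A. Local Structure of the Model

We write $L=M-N$, $n=N-1$, $m=\binom M2$ and $p_0=2\delta-\delta^2$. The columns of $\mathbf C$ are $c_1,\dots,c_M$. The columns of the $M\times L$ matrix $\mathbf B$ form a basis of $\ker\mathbf C$.

### Appendix A.1. Proof of Proposition 1

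The matrix $W=\mathbf S_x^{-1}$ is a Laurent polynomial of degree at most $K$ with $W^*=W$. Change coordinates so that $\mathbf C=[\mathbf I\ \ 0]$. Then

$$(\mathbf S_y-\mathbf R)^{-1}=\sigma(W):=W_{11}-W_{12}W_{22}^{-1}W_{21}.$$

Evaluations of $\sigma(W)$ are rational in the coefficients of $W$. It therefore suffices to prove $\operatorname{rank}d\sigma\le D$ on one nonempty open set of such Laurent polynomials.

Take a small neighborhood of a diagonal $W$ whose diagonal entries have, in total, $2KM$ distinct positive roots. There $\det W_{22}$ has $2KL$ simple roots $\zeta_l^{\pm1}$, and the leading coefficient of $W_{22}$ is invertible. Hence

$$\sigma(W)=P(z)+\sum_{l=1}^{KL}\Big(\frac{H_l}{z-\zeta_l}+\frac{H_l^\top}{z^{-1}-\zeta_l}\Big),$$

where $\operatorname{rank}H_l\le1$ and $P=P^*$ is a Laurent polynomial of degree at most $K$. These data range over a semialgebraic set of dimension $KN^2+N(N+1)/2+2NKL=D$. This proves the rank bound.

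If $L\ge2$, choose a nonzero skew-symmetric $L\times L$ matrix $J_0$ and put $U_\tau=\exp(\tau\mathbf BJ_0\mathbf B^\top\mathbf Q^{-1})$. Then $\mathbf CU_\tau=\mathbf C$ and $U_\tau\mathbf QU_\tau^\top=\mathbf Q$. Replacing every $\mathbf A_k$ by $U_\tau\mathbf A_kU_\tau^{-1}$ thus preserves the sensor law. This curve has nonzero tangent for a.e. $\theta$. The information is therefore singular a.e., and by continuity everywhere. ∎

### Appendix A.2. Linearization at Uncoupled Sources

Give source $i$ the label $\omega_i=(r_i,\lambda_i)\in\mathcal R\times(0,1)^K$, and put

$$a_i(z)=\prod_{k=1}^K(1-\lambda_{ik}z),\qquad Z_i=\{\lambda_{ik},\,1/\lambda_{ik}:1\le k\le K\}.$$

The parameter $\theta_0$ with $\mathbf A(z)=\operatorname{diag}(a_i(z))$ and $\mathbf Q=\mathbf I$ lies in every $\Theta_G$.

Fix generic sensor positions. All matrices below have entries in the field of quotients of analytic functions of $\omega=(\omega_1,\dots,\omega_M)$. Their ranks, and the dimensions of subspaces built from them by linear algebra, are therefore constant for a.e. $\omega$. We always use these generic values. *They are invariant under relabeling of the sources*, since relabeling only permutes the variables $\omega_i$. This is the only symmetry we need.

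For a pair $e=\{i,j\}$, let $E_e=E_{j\mapsto i}\oplus E_{i\mapsto j}\cong\mathbb R^{2K}$ be the space of perturbations of its two links. An element $b_e$ is a pair of polynomials $(b_{ij},b_{ji})$ of degree at most $K$ that vanish at $0$. The resulting first-order change in $[\mathbf S_x]_{ij}$ at $\theta_0$ is

$$\varphi_{ij}=\frac{b_{ij}}{a_ia_ja_j^*}+\frac{b_{ji}^*}{a_ia_i^*a_j^*},\qquad\text{and}\qquad\varphi_{ji}=\varphi_{ij}^*. \tag{A.1}$$

Define $T_{ij}b_e=(\operatorname{Res}_\zeta\varphi_{ij})_{\zeta\in Z_j}\in\mathbb R^{2K}$. This map is an isomorphism. Indeed, vanishing residues at the points $1/\lambda_{jk}$ give $b_{ij}$ a total of $K+1$ zeros, so $b_{ij}=0$. Vanishing residues at the $\lambda_{jk}$ then give $b_{ji}=0$.

For $b\in\bigoplus_eE_e$, put

$$\mathcal Jb=\Big(\sum_{i\ne j}(c_i\wedge c_j)\otimes T_{ij}b_{\{i,j\}}\Big)_{j=1}^M .$$

A graph $G$ assigns to each pair the subspace $X_e\subseteq E_e$ of its present links. Call $e$ *empty* if $X_e=0$ and *full* if $X_e=E_e$. Call $G$ *regular* if $\mathcal J$ is injective on $\bigoplus_eX_e$. Subgraphs of regular graphs are regular.

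**Lemma A.1.** *If $G$ is regular, then for a.e. placement the differential of $\mu|_{\Theta_G}$ is injective a.e.*

*Proof.* Since $\mu$ is rational, it suffices to check this at $\theta_0$. Suppose $d\mathbf S_y=\sum_{i,j}\varphi_{ij}c_ic_j^\top=0$. Here $\varphi_{ii}$ is the change in $[\mathbf S_x]_{ii}$, which has poles only in $Z_i$ and vanishes at infinity.

The residue at $\zeta\in Z_j$ has the form $uc_j^\top+c_jv^\top$, with $u=\sum_{i\ne j}(\operatorname{Res}_\zeta\varphi_{ij})c_i$. Its vanishing gives $u\wedge c_j=0$. Thus $\mathcal Jb=0$, and $b=0$. The sets $Z_i$ are disjoint, so each $\varphi_{ii}$ now has no poles and must vanish. Hence $d\mathbf S_x=0$, and the perturbation is zero. ∎

For fixed $j$, any $n$ of the vectors $c_i\wedge c_j$ with $i\ne j$ are independent. Also, a pair contributes to $\mathcal J$ only at its two endpoints. Grouping pairs by their larger endpoint makes $\mathcal J$ block triangular. For any subspaces $U_e\subseteq E_e$, this gives

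$$\dim\mathcal J\Big(\bigoplus_eU_e\Big)\ge\sum_{j=1}^M\dim\sum_{i<j}(c_i\wedge c_j)\otimes T_{ij}U_{\{i,j\}}. \tag{A.2}$$

### Appendix A.3. The Total Rank

**Lemma A.2.** *If $M\ge2N$, then $\operatorname{rank}\mathcal J\ge D-4KM$.*

*Proof.* For $b\in\ker\mathcal J$ and $\zeta\in Z_j$, the vector $\sum_{i\ne j}(\operatorname{Res}_\zeta\varphi_{ij})c_i$ is a multiple of $c_j$. Let $\mathcal K$ be the subspace on which all these vectors vanish. Its codimension in $\ker\mathcal J$ is at most $2KM$.

Write $\langle f\rangle_j$ for the sum of the residues of $f\,dz/z$ over $Z_j$. For $b\in\mathcal K$ and $h\in\mathbb Z$, let $Y_h$ have zero diagonal and off-diagonal entries $[Y_h]_{ij}=\langle z^h\varphi_{ij}\rangle_j$. Then $\mathbf CY_h=0$ for every $h$.

The substitution $z\mapsto1/z$ gives $\langle z^h\varphi_{ij}\rangle_i=-[Y_{-h}]_{ji}$. By (A.1), $\varphi_{ij}$ vanishes to order at least $K$ at both $0$ and $\infty$. The residue theorem therefore gives

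$$Y_{-h}=Y_h^\top\qquad(|h|<K).$$

We need one more relation. Consider

$$f=a_i(a_j^*-1)\varphi_{ij}=\frac{b_{ij}}{a_j}+\frac{b_{ji}^*}{a_i^*}-a_i\varphi_{ij}.$$

Since $f$ vanishes at infinity, $\langle f\rangle_j$ is minus the sum of the residues of $f\,dz/z$ over $Z_i\cup\{0\}$. After multiplication by $dz/z$, the first term on the right has no poles in this set. The second has all its poles there, and so contributes zero. The third is regular at $0$. Thus $\langle f\rangle_j=\langle a_i\varphi_{ij}\rangle_i$. Subtracting $\langle(a_j^*-1)\varphi_{ij}\rangle_j$ from both sides yields

$$\sum_{k,l=1}^K\mathbf A_kY_{k-l}\mathbf A_l=-Y_0+\sum_{k=1}^K\big(\mathbf A_kY_{-k}^\top+Y_{-k}\mathbf A_k\big),$$

where the $\mathbf A_k$ are the diagonal matrices of $\theta_0$. Consequently

$$\sum_{k,l=1}^K\mathbf C\mathbf A_kY_{k-l}\mathbf A_l\mathbf C^\top=0. \tag{A.3}$$

For $0\le h<K$ we can write $Y_h=\mathbf B\widetilde Y_h\mathbf B^\top$, with $\widetilde Y_0$ symmetric. Such tuples form a space of dimension $(K-1)L^2+L(L+1)/2$.

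Each $\mathbf C\mathbf A_k\mathbf B$ generically has rank $N$. To see this, note that the diagonal of $\mathbf A_k$ ranges over a set with nonempty interior, and that the rank is $N$ for a diagonal with $N$ ones and $M-N$ zeros. Varying $\widetilde Y_{K-1}$ alone therefore makes the left side of (A.3) any symmetric matrix. So (A.3) imposes $N(N+1)/2$ independent conditions.

It remains to bound the kernel of $b\mapsto(Y_0,\dots,Y_{K-1})$ on $\mathcal K$. In this kernel, each $T_{ij}b_e$ satisfies $2K-1$ independent Vandermonde conditions, so each $b_e$ lies in a fixed line. By (A.2), the kernel of $\mathcal J$ on the sum of these lines has dimension at most

$$m-\sum_j\min(j-1,n)=L(L+1)/2.$$

Altogether, $\dim\ker\mathcal J\le2KM+KL^2+L-N(N+1)/2$. Subtracting this from $2Km$ proves the lemma. ∎

## Appendix B. Random Graphs Below the Threshold Are Regular

**Proposition 2.** *Under the assumptions of Theorem 1, if $p\le(1-\varepsilon)p_*$, then $G\sim\mathbb G(M,p)$ is regular with probability $1-o(1)$.*

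Define the *confounded subspace* of a pair by

$$\Lambda_e(G)=\Big\{b_e\in E_e:\ \mathcal Jb_e\in\mathcal J\Big(\bigoplus_{f\ne e}X_f\Big)\Big\}.$$

It grows with $G$ and does not depend on $X_e$. Every kernel vector of $\mathcal J$ on $\bigoplus_eX_e$ satisfies $b_e\in X_e\cap\Lambda_e(G)$ for all $e$. We show first that $\Lambda_e$ is nearly deterministic, and then that its typical value is zero.

Starting from $G_0=G$, form an increasing family $G_t$ by making each pair full independently with probability $t$. Write $X_e^0$ for the state of $e$ in $G_0$. For any real function $\Psi$ of the graph, Russo's formula reads

$$\frac d{dt}\mathbb E\Psi(G_t)=\sum_e\mathbb E\big[\Psi(G_t\text{ with }X_e=E_e)-\Psi(G_t\text{ with }X_e=X_e^0)\big]. \tag{B.1}$$

We have $\mathbb P(X_e^0=0)=(1-p)^2\ge1/64$. For $t\le p_*$, a pair is nonempty in $G_t$ with probability at most $3p_*$.

### Appendix B.1. Concentration of the Confounded Subspace

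We use Bourgain's sharp threshold theorem (Friedgut, 1999, appendix; O'Donnell, 2014, Section 10.5). The *total influence* of an event is the sum, over coordinates, of the probability that resampling that coordinate changes whether the event occurs.

**Bourgain's theorem.** *For all $I_0,\eta>0$ there are $q\in\mathbb N$ and $\tau>0$ with the following property. Let $\mathcal A$ be an event of finitely many i.i.d. finite-valued variables, with total influence at most $I_0$ and probability in $[\eta,1-\eta]$. Then conditioning some set of at most $q$ coordinates on suitable values changes $\mathbb P(\mathcal A)$ by at least $\tau$.*

O'Donnell states this for $\pm1$-valued functions of variance at least $0.01$. To obtain the form above, assume $\alpha=\mathbb P(\mathcal A)\le1/2$ by taking complements. Apply his statement to the union of $k=\lceil1/(2\alpha)\rceil$ independent copies of $\mathcal A$, which has probability in $[0.39,0.75]$. A conditioning that changes this probability by $\tau$ changes that of one copy by at least $\tau/k$.

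**Lemma B.1.** *Fix $\gamma>0$ and $0<\eta<1/4$. For large $N$, every interval $I\subseteq[0,p_*]$ of length $\gamma p_*$ contains a time $t$ at which*

$$\mathbb P\big(\Lambda_e(G_t)=\overline\Lambda_e\big)\ge1-\eta$$

*for subspaces $\overline\Lambda_e$ that do not depend on the graph. Moreover, $\overline\Lambda_{\{i,j\}}$ is a function of $(\omega_i,\omega_j)$ alone, and it is the same function for all ordered pairs.*

*Proof.* Let $h(t)=\mathbb E\dim\Lambda_e(G_t)\in[0,2K]$. Call a pair $f\ne e$ pivotal if $\Lambda_e$ differs according to whether $f$ is empty or full. By (B.1), $\sum_f\mathbb P(f\text{ pivotal})\le64h'(t)$.

Resampling $f$ can change $\Lambda_e$ only if $f$ is pivotal and its old or new state is nonempty. Every event determined by $\Lambda_e$ therefore has total influence at most $384p_*h'(t)$. By Markov's inequality, this is at most $I_0=2304K/\gamma$ on at least two thirds of $I$. Take $q$ and $\tau$ from Bourgain's theorem.

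Let $U$ be a set of $q$ sources disjoint from $e$. Form $G^{+U}$ and $G^{-U}$ by making all pairs that meet $U$ full or empty, respectively. By relabeling invariance,

$$\beta(t)=\mathbb P\big(\Lambda_e(G_t^{+U})\ne\Lambda_e(G_t^{-U})\big)$$

does not depend on $e$ or $U$.

Let $\psi(G)$ be the rank of $\mathcal J$ on $G^{+U}$ minus its rank on $G^{-U}$. Then $0\le\psi\le2KqM$, and $\psi$ is nonincreasing in $G$. Changing a pair $e$ disjoint from $U$ from empty to full lowers $\psi$ by exactly $\dim\Lambda_e(G^{+U})-\dim\Lambda_e(G^{-U})$. Thus (B.1) gives

$$\frac1{64}\binom{M-q}2\int_I\beta(t)\,dt\le2KqM.$$

Since $|I|\ge\gamma N/M$, we have $\beta(t)=O(1/N)$ on at least two thirds of $I$. Choose $t$ satisfying both this bound and the influence bound.

Suppose no value of $\Lambda_e(G_t)$ has probability at least $1-\eta$. Then some set of values has probability in $[\eta,1-\eta]$: take one atom of mass at least $\eta$, or collect smaller atoms until their mass reaches $\eta$. Conditioning at most $q$ pairs other than $e$ changes this probability by at least $\tau$. Choose $U$ disjoint from $e$ and meeting all these pairs. With or without the conditioning, $\Lambda_e$ lies between $\Lambda_e(G_t^{-U})$ and $\Lambda_e(G_t^{+U})$. Hence $\tau\le\beta(t)$, which is false for large $N$. This proves the existence of $\overline\Lambda_e$.

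Whether two graphs give the same $\Lambda_e$ is a rank condition. So $\overline\Lambda_e=\Lambda_e(G^\circ)$ a.e. for one fixed graph $G^\circ$, and our conventions on generic dimensions apply to $\overline\Lambda_e$.

For a source $v\notin e$, the subspace $\Lambda_e(G_t^{-\{v\}})$ equals $\overline\Lambda_e$ with probability at least $1-\eta-\beta(t)>1/2$. It does not involve $\omega_v$, so neither does its majority value $\overline\Lambda_e$. The last assertion follows from relabeling invariance and uniqueness of the majority value. ∎

### Appendix B.2. A Rank Bound for Symmetric Families of Subspaces

**Lemma B.2.** *Let $\overline\Lambda_e\ne0$ be a family given by Lemma B.1. There is a number $F\ge p_*/2$ such that:*

*(i) $\mathbb E\dim(X_e^0\cap\overline\Lambda_e)\le(1-\varepsilon)F$;*

*(ii) if $0<\xi<1$ and a random set $H$ of pairs contains each pair with probability at least $1-\xi$, then*

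$$\mathbb E\dim\mathcal J\Big(\bigoplus_{e\in H}\overline\Lambda_e\Big)\ge\big(1-2\sqrt\xi-8/N\big)Fm .$$

*Proof.* Put $d=\dim\overline\Lambda_e$ and $d_1=\dim(\overline\Lambda_e\cap E_{j\mapsto i})$. By symmetry, $d_1$ is the same for both directions, so $d\ge2d_1$. Let

$$V(r_i,\lambda_i,\omega_j)=T_{ij}\overline\Lambda_{\{i,j\}}\subseteq\mathbb R^{2K}.$$

Call the family *complete* if $d=2K$. Call it *varying* if $V(r,\lambda,\omega)+V(r,\lambda',\omega)$ has generic dimension greater than $d$. Otherwise call it *constant*. In that case $d<2K$ and $V$ is a.e. independent of $\lambda_i$. Define

$$F=\begin{cases}dp_0&\text{for a constant family},\\ dp_0+\delta^2&\text{otherwise.}\end{cases}$$

Then $F\ge p_0\ge p_*/2$.

*Proof of (i).* The expectation equals $2d_1p+(d-2d_1)p^2$. This is at most $1-\varepsilon$ times its value at $p_*$, which is

$$dp_0+\frac d{2K}\delta^2-(d-2d_1)p_*(1-p_*). \tag{B.2}$$

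For complete and varying families, (B.2) is at most $F$.

Now consider a constant family. The functions $b_{ij}/a_i$ range over the span of the $z/(1-\lambda_{ik}z)$. By (A.1), the space $T_{ij}E_{j\mapsto i}$ is therefore spanned by $u(\lambda_{i1}),\dots,u(\lambda_{iK})$, where

$$u(\lambda)=\Big(\frac{\zeta}{(1-\lambda\zeta)\,(a_ja_j^*)'(\zeta)}\Big)_{\zeta\in Z_j}.$$

The coordinates of $u$ have distinct poles, so this curve lies in no proper subspace. A generic point of it thus enlarges any given proper subspace. Since $V$ does not depend on $\lambda_i$,

$$\dim(V+T_{ij}E_{j\mapsto i})=\min(2K,d+K).$$

Hence $d_1=\max(0,d-K)$ and $d-2d_1=\min(d,2K-d)\ge1$. Together with $d\le2K-1$ and condition (3), this shows that (B.2) is at most $dp_0=F$.

*Proof of (ii).* Fix $j$. Let $g(k)$ be the generic dimension of a sum of $k$ spaces $(c_i\wedge c_j)\otimes V(r_i,\lambda_i,\omega_j)$ with independent labels $\omega_i$. For $k\le n$ we have $g(k)=dk$.

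Suppose the family is varying and $g(k+1)=g(k)$. Write $c(r)$ for the lead-field column of a source with parameter $r$. A generic sum of $k$ terms then contains $(c(r)\wedge c_j)\otimes V(r,\lambda,\omega_j)$ for a.e. $(r,\lambda)$. Taking $n$ generic values of $r$, each with two generic values of $\lambda$, shows that $g(k)\ge(d+1)n$. So $g$ increases strictly until it reaches at least $(d+1)n$. In all three cases, therefore,

$$g(k)\ge g_0(k):=d\min(k,n)+\mathbf 1_{\rm varying}\min\big((k-n)_+,n\big).$$

The function $g_0$ is concave and vanishes at zero, so $g_0(k)\ge\frac k{j-1}g_0(j-1)$ for $0\le k\le j-1$ and $j\ge2$. By (A.2), the expected dimension in (ii) is at least $(1-\xi)\sum_jg_0(j-1)$. Since $M\ge2N$,

$$\sum_j\min(j-1,n)=(N-1)\Big(M-\frac N2\Big)\ge\Big(1-\frac1N\Big)p_0m,$$

$$\sum_j\min\big((j-1-n)_+,n\big)\ge\binom N2\ge\Big(1-\frac1N\Big)\delta^2m .$$

This proves (ii) for constant and varying families.

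For the complete family, $F=2Kp_*$. If $\delta<\sqrt\xi$, then $2Kp_0=F-\delta^2\ge(1-\sqrt\xi)F$, and the same estimate suffices. If $\delta\ge\sqrt\xi$, Lemma A.2 gives the lower bound $D-4KM-2K\xi m$. Here $D\ge Fm$, $4KM\le8Fm/N$ and $2K\xi m\le\sqrt\xi Fm$, which proves (ii). ∎

### Appendix B.3. The Typical Confounded Subspace Is Zero

**Lemma B.3.** *$\mathbb P(\Lambda_e(G)\ne0)\to0$.*

*Proof.* Set $\gamma=\varepsilon/(8K(4K+3))$. Let $\eta\in(0,1/4)$ be any number small enough that $\xi:=2\eta+768K\eta/\gamma$ satisfies $2\sqrt\xi<\varepsilon/4$. Apply Lemma B.1 to the intervals

$$[(2l-2)\gamma p_*,\,(2l-1)\gamma p_*],\qquad l=1,\dots,2K+2.$$

The resulting majority subspaces are nested, because $G_t$ is increasing. Their dimensions lie in $\{0,\dots,2K\}$, so two consecutive ones coincide. Call their common value $\overline\Lambda_e$ and their times $t<t'$. Then $t'-t\ge\gamma p_*$, $t'\le\varepsilon p_*/(8K)$, and

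$$\mathbb P\big(\Lambda_e(G_u)\ne\overline\Lambda_e\big)\le2\eta\qquad(t\le u\le t').$$

It suffices to show that $\overline\Lambda_e=0$, since then $\mathbb P(\Lambda_e(G)\neq0)\le\eta$.

In $G_u$, put $\overline X_e=X_e\cap\overline\Lambda_e$. Let $\nu(u)$ and $\overline\nu(u)$ be the expected nullities of $\mathcal J$ on $\bigoplus X_e$ and on $\bigoplus\overline X_e$. Call $e$ exceptional if it is nonempty and $\Lambda_e(G_u)\ne\overline\Lambda_e$. These two conditions are independent. A kernel vector that vanishes on the exceptional pairs lies in $\bigoplus\overline X_e$. Therefore

$$0\le\nu(u)-\overline\nu(u)\le2K\cdot3p_*\cdot2\eta\cdot m\qquad(t\le u\le t'). \tag{B.3}$$

Define

$$\widetilde\Lambda_e=\Big\{b_e\in\overline\Lambda_e:\mathcal Jb_e\in\mathcal J\Big(\bigoplus_{f\ne e}\overline X_f\Big)\Big\}\subseteq\Lambda_e(G_u).$$

Giving an empty pair $e$ the state $X$ raises the two nullities by $\dim(X\cap\Lambda_e)$ and $\dim(X\cap\widetilde\Lambda_e)$. The corresponding terms of (B.1) are thus the dimensions of the images of $\Lambda_e$ and $\widetilde\Lambda_e$ in $E_e/X_e^0$. Their difference is nonnegative. It is at least one if $X_e^0=0$ and $\widetilde\Lambda_e\ne\Lambda_e$. By symmetry,

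$$(\nu-\overline\nu)'(u)\ge\frac m{64}\,\mathbb P\big(\widetilde\Lambda_e\ne\Lambda_e(G_u)\big).$$

Integrating and using (B.3), we find $u\in[t,t']$ at which this probability is at most $768K\eta/\gamma$. At this time, the set $H=\{e:\widetilde\Lambda_e=\overline\Lambda_e\}$ contains each pair with probability at least $1-\xi$. By the definition of $H$,

$$\mathcal J\Big(\bigoplus_{e\in H}\overline\Lambda_e\Big)\subseteq\mathcal J\Big(\bigoplus_e\overline X_e\Big).$$

Suppose $\overline\Lambda_e\ne0$. Taking expected dimensions and applying both parts of Lemma B.2 gives

$$\big(1-\varepsilon/4-8/N\big)Fm\le\big((1-\varepsilon)F+2Ku\big)m\le(1-\varepsilon/2)Fm .$$

This is false for large $N$. ∎

### Appendix B.4. Proof of Proposition 2

Let $b\ne0$ be a kernel vector on $G$, and consider the undirected graph of pairs with $b_e\ne0$. Each $T_{ij}$ is injective, and any $n$ of the vectors $c_i\wedge c_j$ are independent. So every nonisolated vertex has degree at least $N$. If there are $k$ such vertices, they span at least $kN/2$ nonempty pairs.

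A pair is nonempty with probability at most $4N/M$. By the binomial tail bound, the probability that some set of $k\le M/22$ vertices spans at least $kN/2$ nonempty pairs is at most

$$\sum_{1\le k\le M/22}\Big(\frac{\mathrm eM}k\Big)^k\Big(\frac{4\mathrm ek}M\Big)^{kN/2}\le\sum_{k\ge1}\big(4\mathrm e^2\,2^{1-N/2}\big)^k=o(1).$$

Outside this event, a nonregular $G$ has at least $MN/44$ nonempty pairs with $\Lambda_e(G)\ne0$. By Lemma B.3 and the independence of $X_e$ and $\Lambda_e$, the expected number of such pairs is $o(MN)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 1

### Recovery Below the Threshold

We use a few sensors to pass from local to global uniqueness. This is analogous to the passage from rigidity in dimension $d+1$ to global rigidity in dimension $d$ (Jordán, 2017).

Set aside $2K$ sensors, and let $\mu_0$ be the moment map of the others. Condition (3) still holds, and $p_*$ changes by a factor $1-o(1)$. By Proposition 2, $G$ is regular for the remaining sensors with probability $1-o(1)$. Fix such a $G$. By Lemma A.1, $\mu_0$ is an immersion a.e. on $\Theta_G$, and hence so is $\mu$. Under either map, a semialgebraic set of dimension less than $\dim\Theta_G$ has a null preimage in $\Theta_G$.

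For a.e. choice of sources, the vectors $k(s)=(\kappa(s,r_j))_j$ span $\mathbb R^M$ as $s$ varies. By analyticity,

$$\Delta\ne0\quad\Longrightarrow\quad k(s)^\top\Delta\,k(s')\ne0\ \text{ for a.e. }(s,s'). \tag{C.1}$$

*Part (a)(i).* Let $\mathcal T=\bigcup_{|G'|\le|G|}\Theta_{G'}$. This set is semialgebraic and has the same dimension as $\Theta_G$. By semialgebraic triviality, the values at which $\mu_0|_{\mathcal T}$ has an infinite fiber form a semialgebraic set of smaller dimension (Bochnak et al., 1998, Sections 2.8 and 9.3). Hence a.e. $\theta\in\Theta_G$ has only finitely many competitors $\theta'\in\mathcal T\setminus\{\theta\}$ with $\mu_0(\theta')=\mu_0(\theta)$.

Each competitor has a different source spectrum. By (C.1), for a.e. position of two reserved sensors, their cross-spectrum distinguishes $\theta$ from all the competitors. Failure of uniqueness is a semialgebraic condition on $(\mathbf C,\theta)$, so it is measurable. Fubini's theorem gives (i) for a.e. placement. There are finitely many graphs, so one null set of placements serves for all of them.

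*Part (a)(ii).* For a nonempty semialgebraic set $Y$, the set $\overline Y\setminus Y$ has smaller dimension than $Y$ (Bochnak et al., 1998, Section 2.8). Apply this to $Y=\mu(\mathcal T\setminus O)$ for every open ball $O$ with rational center and radius. Discard the countably many resulting null subsets of $\Theta_G$.

If a remaining $\theta$ satisfies (i) and lies in $O$, then $\mu(\theta)\notin\overline{\mu(\mathcal T\setminus O)}$. It follows that $\theta_l\in\mathcal T$ and $\mu(\theta_l)\to\mu(\theta)$ imply $\theta_l\to\theta$.

We have $\widehat\mu-\mu(\theta)=O_{\mathbb P}(T^{-1/2})$. So with probability tending to one, $\theta$ is feasible in (4), and then $\widehat\theta_T\in\mathcal T$. Thus $\widehat\theta_T\to\theta$ in probability. For a.e. $\theta$, every link of $G$ is present. With probability tending to one, the estimated graph therefore contains $G$ and has at most $|G|$ links, so it equals $G$.

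*Part (a)(iii).* At a.e. $\theta\in\Theta_G$, the kernel of $d\mu_0$ in the directions of $\Theta_{G\cup\{\ell\}}$ has dimension at most $K$. A nonzero kernel vector has $d\mathbf S_x\ne0$. By (C.1), each generic pair of additional sensors lowers the dimension of the kernel until it is zero. The $K$ reserved pairs suffice, and Fubini's theorem finishes the proof. ∎

### Failure Above the Threshold

*Part (b).* Let $\mathcal Z(G)$ be the set of link coordinates that vanish on the kernel of $d(\mu|_{\Theta_G})$. This is a rank condition, so $\mathcal Z(G)$ is the same for a.e. $\theta$. By the constant rank theorem, every other link coordinate is nonconstant on the fiber through a.e. $\theta$. The Jacobian columns indexed by $\mathcal Z(G)$ are independent, so $|\mathcal Z(G)|\le D$ by Proposition 1.

Fix $\eta\in(0,1)$, and thin $G$ independently to a graph $G'$ of density $p'=(1-\eta)p_*$. With probability $1-o(1)$, $G'$ is regular and $K|G'|=(1-\eta+o(1))D$. The columns of $G'$ are then independent at a point of $\Theta_{G'}\subseteq\Theta_G$, and hence at a.e. point of $\Theta_G$. They remain independent when the columns in $\mathcal Z(G)$ are added, because every dependency vanishes on $\mathcal Z(G)$.

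By Proposition 1, at most $(\eta+o(1))D$ coordinates of $\mathcal Z(G)$ then lie outside $G'$. Given $G$, each lies outside $G'$ with probability $1-p'/p\ge\varepsilon/(1+\varepsilon)$. Therefore

$$\frac{\varepsilon}{1+\varepsilon}\,\mathbb E|\mathcal Z(G)|\le(\eta+o(1))D .$$

Since $\eta$ is arbitrary, $\mathbb E|\mathcal Z(G)|=o(D)$. Also $K|G|\ge D$ with probability $1-o(1)$. Markov's inequality gives (b).

*Part (c).* Let $\rho(G)\le D$ be the maximal rank of $d(\mu|_{\Theta_G})$. It is nondecreasing in $G$. We claim that no estimator recovers two graphs $G\subsetneq G'$ with $\rho(G)=\rho(G')$.

Choose $\theta\in\Theta_G$ at which the rank $\rho(G)$ is attained. Near $\theta$, the map $\mu|_{\Theta_{G'}}$ has constant rank, so it is a submersion onto a manifold of dimension $\rho(G)$. Its restriction to a small neighborhood of $\theta$ in $\Theta_G$ is a submersion onto an open subset $O$ of that manifold. Under a submersion, subsets of the image with positive measure have preimages with positive measure. Recovery of $G$ thus forces $\widehat G_T\to G$ under a.e. law in $O$. Recovery of $G'$ forces $\widehat G_T\to G'$ under a.e. such law. This contradiction proves the claim.

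Now add all $2m$ links in uniformly random order, and let $\pi_s$ be the probability that the graph with $s$ links is recovered. Fix $\eta\in(0,1/2)$ and put $s_1=\lfloor(1-2\eta)2mp_*\rfloor$. By Proposition 2 and monotonicity, the graph with $s_1$ links is regular with probability $1-o(1)$, and it then has $\rho\ge Ks_1$. By the claim, the recovered graphs in the chain have distinct values of $\rho$, all at most $D$. Hence

$$\sum_{s\ge s_1}\pi_s\le D-Ks_1+1+o(D)=(2\eta+o(1))D .$$

For each $s$, we have $\int_0^1\mathbb P(\mathrm{Bin}(2m,p)=s)\,dp=1/(2m+1)$. For $p\ge p_*$, Chernoff's bound gives $\mathbb P(|G|<s_1)\le\exp(-4\eta^2mp_*)=o(p_*)$. The integral in (c) is therefore at most

$$\frac{(2\eta+o(1))D}{2m+1}+o(p_*)=(2K\eta+o(1))p_* .$$

This bound does not depend on the estimator, and $\eta$ is arbitrary. ∎
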